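# Lower Bounds for Classification Problems with Geometric Labels: Metric Labeling and Tree Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard algorithm for metric labeling, due to Kleinberg and Tardos, replaces the metric on the $k$ labels by a random tree and pays for the distortion. It is natural to hope that this loss can be avoided when the labels have geometric structure, as it can be for the 0-extension problem.

We prove a converse to the tree embedding method. Suppose that a label metric is $\beta$-decomposable and that its earthmover relaxation has integrality gap $\gamma$. We show that the metric embeds into random dominating trees with expected distortion $(\beta\gamma\log\log k)^{O(1)}$. Planar metrics, doubling metrics, and norms of fixed dimension all have $\beta=O(1)$. For labels that form a square grid in the plane, we determine the gap up to a constant factor: it is $\Theta(\log k)$. Under the Unique Games Conjecture, both lower bounds on the gap apply to every polynomial-time algorithm.

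Categories and Subject Descriptors: F.2.2

Key Words and Phrases: Earthmover distance, integrality gaps, metric labeling, tree embeddings

## 1. Introduction

**1.1. Classification with Geometric Labels.** Suppose that we wish to estimate the motion between two frames of a video. Each pixel must receive a displacement vector that fits the data, and adjacent pixels should receive nearby vectors. This is an instance of *metric labeling* [Kleinberg and Tardos 2002] whose labels form a two-dimensional grid.

As in this example, an application usually fixes the label metric in advance. The relevant question is therefore how well the problem can be approximated *for a given metric*. Constant factors are known for uniform metrics and hierarchically well-separated trees [Kleinberg and Tardos 2002], and for linear and truncated linear metrics [Gupta and Tardos 2000; Chekuri et al. 2004]. All of these embed into random trees with constant distortion. We ask whether a geometric label set can admit a good approximation without admitting a good tree embedding.

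**1.2. Gaps and Distortions.** Let $(L,d)$ be a metric on $k$ labels. An instance consists of objects $p$, assignment costs $c(p,a)\ge0$, and weights $w_{pq}\ge0$. We seek a labeling $f$ minimizing
$$\sum_p c(p,f(p))+\sum_{p,q}w_{pq}\,d(f(p),f(q)).$$
Let $\Delta$ be the set of probability distributions on $L$. For $\mu,\nu\in\Delta$, let $\mathrm{EM}(\mu,\nu)$ be the least expected distance under a coupling of $\mu$ and $\nu$. The *earthmover relaxation* [Chekuri et al. 2004] assigns a distribution to each object and replaces $d$ by $\mathrm{EM}$. We study three parameters of the metric.

—The *gap* $\gamma$ is the supremum, over instances on $(L,d)$, of the ratio between the optimum and the value of this relaxation.

—The *tree distortion* $\tau$ is the least number for which there is a random tree $T$, containing $L$ among its vertices, with $d\le d_T$ and $\mathrm E\,d_T\le\tau d$.

—The metric is *$\beta$-decomposable*, where $\beta\ge1$, if for every $R>0$ it has a *padded partition at scale $R$*. This is a random partition into sets of diameter at most $R$ that splits each ball $B(x,\rho)$ with probability at most $\beta\rho/R$.

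All three parameters are $O(\log k)$ for every metric [Fakcharoenphol et al. 2004; Chekuri et al. 2004]. One may take $\beta=O(1)$ for metrics of graphs with a fixed excluded minor [Klein et al. 1993], and for metrics of bounded doubling dimension [Gupta et al. 2003].

**1.3. Related Problems.** Chuzhoy and Naor [2007] proved that metric labeling has no constant-factor approximation unless P = NP. Karloff et al. [2009] obtained a gap of $\Omega(\log k)$ using expanders. Both results choose the metric to suit the proof. For 0-extension, a special case of metric labeling, decomposability alone gives an $O(\beta)$-approximation [Archer et al. 2004].

The closest earlier work concerns rounding schemes with *exact marginals*, in which an object assigned $\mu$ receives a label distributed exactly as $\mu$. Such schemes are closely tied to embeddings of $\mathrm{EM}$ into $L_1$ [Charikar 2002; Li and Anantharam 2019]. For the planar grid, these embeddings require distortion $\Omega(\sqrt{\log k})$ [Naor and Schechtman 2007], and in fact $\Omega(\log k)$ [Gartland and Ostrovskii 2026]. These results do not by themselves bound the gap. A $\gamma$-approximation may multiply the probability of one label by $\gamma$ and ignore another label entirely.

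Relations between tree embeddings, earthmover geometry, and random partitions are studied by Gartland [2024], Medina and Tresch [2025], and Aliaga and Medina [2026]. Munagala et al. [2023] use metric labeling to approximate the best probabilistic embedding into ultrametrics.

**1.4. The Present Work: Summary of Results.** Our main result, Theorem 5.7, states that every $\beta$-decomposable metric on $k\ge16$ labels satisfies
$$\tau\le(\beta\gamma\log_2\log_2k)^{c}$$
for an absolute constant $c$. Thus, when $\beta$ is bounded, a gap of $(\log\log k)^{O(1)}$ forces tree distortion $(\log\log k)^{O(1)}$. Likewise, tree distortion $(\log k)^{\Omega(1)}$ forces a gap of $(\log k)^{\Omega(1)}$. For the planar grid, Theorem 3.2 gives the tight bound $\gamma=\Theta(\log k)$.

Manokaran et al. [2008] showed that, under the Unique Games Conjecture, it is NP-hard to approximate metric labeling on a fixed metric within any factor smaller than its gap. Our bounds therefore give conditional hardness results for individual metrics.

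The constant $c$ produced by our proof is large. We do not know whether the dependence on $\gamma$ can be made linear, or whether $\beta$ can be removed.

**1.5. The Present Work: Rounding, Cuts, and Trees.** We view a rounding scheme as a function on $\Delta$ and differentiate it, obtaining a family of flows (Section 2). A scheme without exact marginals can be locally constant, so we must find points at which the derivative is informative. We choose a random distribution that fluctuates slightly at many scales. The fluctuations combine to leave some regions almost empty, and the scheme must react to them in order to avoid those regions.

In the plane, an isoperimetric inequality finishes the argument (Section 3). For decomposable metrics we obtain a family of cuts, each with a location, that detects every long path (Section 4). We then sample these cuts and join their two sides at their locations to build a tree (Section 5).

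## 2. Connections to Other Models

**2.1. Consistent Sampling.** We start with the standard dual description of the gap.

**Lemma 2.1.** *For every finite $P\subset\Delta$ there is a random map $f:P\to L$ such that $\Pr[f(z)=a]\le\gamma z(a)$ and $\mathrm E\,d(f(z),f(z'))\le\gamma\,\mathrm{EM}(z,z')$ for all $z,z'\in P$ and $a\in L$.*

*Proof.* Otherwise, a separating hyperplane gives nonnegative costs and weights on the object set $P$ under which every labeling costs more than $\gamma$ times the fractional solution $z\mapsto z$. □

**2.2. Oblivious Flows.** A *flow* is an antisymmetric function $\varphi$ on $L\times L$. Summing over unordered pairs, we write
$$\|\varphi\|=\sum_{\{a,b\}}d(a,b)|\varphi(a,b)|,\qquad\langle\varphi,\nabla g\rangle=\sum_{\{a,b\}}\varphi(a,b)(g(b)-g(a)).$$
Given flows $\varphi_x$ for $x\in L$, we put $\varphi_v=\sum_xv(x)\varphi_x$. The next lemma differentiates random partitions of finite perimeter, an idea used for maps into $L_1$ by Cheeger and Kleiner [2010].

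**Lemma 2.2.** *For every $\epsilon_0>0$ there are a smooth map $F:\Delta\to\Delta$ and flows $\varphi_x^\mu$, continuous in $\mu$, such that*

(a) $F(\mu)(a)\le\gamma\mu(a)+\epsilon_0$ *for all $a\in L$;*

(b) $\|\varphi^\mu_x-\varphi^\mu_y\|\le\gamma d(x,y)$ *for all $x,y\in L$;*

(c) $\langle DF(\mu)v,g\rangle=\langle\varphi^\mu_v,\nabla g\rangle$ *for all $g,v\in\mathbf R^L$ with $\sum_xv(x)=0$.*

*Proof.* Fix a small $\theta>0$ and a label $o$. Put $\mu^\circ=(1-\theta)\mu+\theta\mathbf 1/k$. Choose a relatively open convex set $U$ that contains every $\mu^\circ$ and whose closure lies in the interior of $\Delta$.

Apply Lemma 2.1 to the points of $\Delta$ with denominator $N$. Extend the resulting map to $U$ by making it constant on the lattice parallelepipeds spanned by the vectors $(e_x-e_o)/N$. Adjacent tiles receive different labels with probability $O(1/N)$, where the constant depends on $d$. Hence the expected perimeter of the resulting partition is bounded independently of $N$.

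We use the compactness, structure, and slicing theorems for partitions of finite perimeter [Ambrosio et al. 2000, Chapters 3 and 4]. By compactness and Markov's inequality, the laws of our partitions are tight in $L^1(U)$. A subsequence converges in law to a random $f:U\to L$ of finite expected perimeter. Let $\psi$ be a smooth probability density with compact support in $U$, and let $v=e_x-e_y$. For small $h>0$, passing to the limit gives
$$\mathrm E\int_{f=a}\psi\le\gamma\int\psi(z)z(a)\,dz,\qquad\mathrm E\int\psi(z)\,d(f(z),f(z+hv))\,dz\le\gamma h\,d(x,y).$$
Let $\Sigma_{ab}$ be the interface between $\{f=a\}$ and $\{f=b\}$, with unit normal $n_{ab}$ pointing toward the latter. Divide the second inequality by $h$, slice along lines parallel to $v$, and apply Fatou's lemma. This gives
$$\mathrm E\sum_{\{a,b\}}d(a,b)\int_{\Sigma_{ab}}\psi\,|\langle n_{ab},v\rangle|\le\gamma d(x,y).$$
Now let $\psi_\mu$ be a fixed narrow mollifier translated to $\mu^\circ$, and set
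$$F(\mu)(a)=\mathrm E\int_{f=a}\psi_\mu,\qquad\varphi_x^\mu(a,b)=(1-\theta)\,\mathrm E\int_{\Sigma_{ab}}\psi_\mu\langle n_{ab},e_x-e_o\rangle.$$
The inequalities above give (a) and (b). Part (c) is the Gauss–Green formula for $g\circ f$. □

## 3. Labels in the Plane

Before treating decomposable metrics in general, we consider $L=\{1,\dots,2^t\}^2$ with the $\ell_1$ distance, so that $k=4^t$. Isoperimetric inequalities play a similar role in the work of Gartland and Ostrovskii [2026].

**Lemma 3.1.** *Let $g:L\to\mathbf R$ have median $0$, and let $Q_1,\dots,Q_t\subseteq L$ satisfy $|Q_j|\le4^{j+1}$. Then*
$$\sum_{j=1}^t2^{-j}\Big(\sum_{x\in Q_j}|g(x)|+\frac{|Q_j|}{k}\sum_{x\in L}|g(x)|\Big)=O\Big(\sum_{xy\text{ adjacent}}|g(x)-g(y)|\Big).$$

*Proof.* By integrating over level sets, it suffices to consider the indicator of a set $S$ with $|S|\le k/2$. The left side is then $O(\sum_j2^{-j}\min(|S|,4^j)+|S|/2^t)=O(\sqrt{|S|})$. The grid has $\Omega(\sqrt{|S|})$ edges leaving $S$. □

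**Theorem 3.2.** *The square grid on $k$ labels has gap $\Theta(\log k)$, under either the $\ell_1$ or the Euclidean distance.*

*Proof.* Only the lower bound is new. The two distances agree up to a factor $\sqrt2$, and large assignment costs restrict an instance to a subgrid. So it is enough to treat the set $L$ above.

For each *level* $j\le t$, take the bilinear hat functions of mesh $2^j$. We denote such a function by $\psi_Q$, where $Q$ is its support in $L$. It is $2^{-j}$-Lipschitz, and $|Q|\le4^{j+1}$. At each point, at most four functions of level $j$ are nonzero, and they sum to $1$. With independent standard Gaussians $\xi_Q$, one for each function, put
$$Z=t^{-1/2}\sum_Q\xi_Q\psi_Q.$$
Each $Z(x)$ has variance between $1/4$ and $1$.

Fix a smooth $h:\mathbf R\to[0,1]$, with $0\le h'\le1$, that is positive exactly on $(1,\infty)$. Put $\nu(x)=h(Z(x))/k$, $m=\sum_x\nu(x)$, and $\mu=\nu/m$. Then $\mathrm E\,m^2=\Omega(1)$, and $\mu$ is supported on $\{Z>1\}$. We read $m^2F(\mu)$ as $0$ when $m=0$, which makes it a Lipschitz function of $\xi$. For small enough $\epsilon_0$, Lemma 2.2(a) and Gaussian integration by parts give
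$$\Omega(1)\le\mathrm E\,m^2\langle F(\mu),Z\rangle=t^{-1/2}\sum_Q\mathrm E\,\frac{\partial}{\partial\xi_Q}\big[m^2\langle F(\mu),\psi_Q\rangle\big].\tag{1}$$
Since $0\le\partial m/\partial\xi_Q\le t^{-1/2}|Q|/k$, differentiating the factor $m^2$ contributes $O(\sum_j4^j/(tk))=O(1/t)$.

The remaining term for $Q$ is $\langle\varphi^\mu_{v_Q},\nabla\psi_Q\rangle$, where $v_Q=m^2\,\partial\mu/\partial\xi_Q$. This vector has sum zero and satisfies
$$|v_Q(x)|\le\frac{t^{-1/2}}{k}\Big(\mathbf 1_Q(x)+\frac{|Q|}k\Big).$$
Fix $\mu$ and a pair $\{a,b\}$. At level $j$, the difference $\psi_Q(b)-\psi_Q(a)$ is nonzero for at most eight functions, and its size is at most $2^{-j}d(a,b)$. Subtracting the median from $x\mapsto\varphi^\mu_x(a,b)$ does not change $\varphi^\mu_{v_Q}(a,b)$. By Lemmas 3.1 and 2.2(b), the remaining terms of (1) therefore total at most
$$\frac{O(1)}{tk}\,\mathrm E\sum_{xy\text{ adjacent}}\|\varphi^\mu_x-\varphi^\mu_y\|=O(\gamma/t).$$
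Hence $\gamma=\Omega(t)$. □

## 4. Decomposable Metrics: From Rounding to Tests

From now on the metric is $\beta$-decomposable. Put $\Lambda=\log_2k$. We may assume that $k$ is large and that $\beta,\gamma=O(\Lambda)$. We write *poly* for any quantity bounded by $(\beta\gamma\log\Lambda)^{O(1)}$, with an absolute exponent. Note that poly $\le\Lambda^{O(1)}$.

A *test* is a pair $(S,p)$, where $S$ is a nonempty proper subset of $L$ and the label $p$ is its *portal*. The test *separates* two labels if $S$ contains exactly one of them. Given a measure on tests, let $D(x,y)$ be the mass of the tests that separate $x$ and $y$. Let $D^\delta(x,y)$ count only those with portal in $B(x,\delta)$.

A family of flows $(\varphi_x)$ defines such a measure. For each pair $\{a,b\}$ and real $\lambda$, take the set $\{x:\varphi_x(a,b)>\lambda\}$ with density $d(a,b)\,d\lambda$, once with portal $a$ and once with portal $b$. Discard trivial sets. Then $D(x,y)=2\|\varphi_x-\varphi_y\|$, and every $g$ that vanishes outside $B(x,\delta)$ satisfies
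$$|\langle\varphi_x-\varphi_y,\nabla g\rangle|\le\mathrm{Lip}(g)\,D^\delta(x,y).\tag{2}$$

We will choose an integer $n$ and a power of two $b\ge\Lambda$. Put $q=b^2$, $\delta_j=q^{-j}$, and $m=q^n$. A *chain of level $i$* is a sequence of labels $z_0,\dots,z_{m-1}$ with
$$d(z_l,z_{l'})\ge|l-l'|\,\delta_{i+n}\ \text{ for all }l,l',\qquad\sum_ld(z_l,z_{l+1})\le\Lambda^2\delta_i.$$
To *sample a pair* from the chain, choose $j\in\{i+1,\dots,i+n\}$ and $l$ uniformly. Set $h=q^{i+n-j}$ and $(x,y)=(z_l,z_{l\oplus h})$, where $\oplus$ is bitwise exclusive or. Then $d(x,y)\ge\delta_j$, and the mean of $d(x,y)$ given $j$ is at most $2\Lambda^2\delta_j$. The *score* of the chain is $\mathrm E[D^{\delta_j}(x,y)/\delta_j]$.

**Theorem 4.1.** *There are $n\le\mathrm{poly}$, $1\le C\le\mathrm{poly}$, and $b\le\Lambda^{O(1)}$ with the following property. For every interval $I$ of at most $2\Lambda$ integers, there is a measure on tests with $D\le Cd$ under which every chain with level in $I$ has score at least $1$.*

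*Proof.* There are finitely many chains, and the score is linear in the measure. By the minimax theorem and rescaling, it suffices to fix a distribution on chains and find a measure with $D\le2\gamma d$ and expected score at least $1/\mathrm{poly}$.

Put $V=1000\ln(10\gamma)$ and $\epsilon=(10\gamma)^{-3}$. We take $n$ and a further parameter $1/\zeta$ to be sufficiently large poly, with $n\ge100V/\epsilon$. We then take $b$ to be about a sufficiently large power of $\Lambda$.

Draw a chain and sample a pair from it. Let $\alpha_j$ be the subprobability law of $(x,y)$ on the event that $j$ is chosen. It is symmetric, and we use the same symbol for its marginal. Let $\pi=\sum_j\alpha_j$ be the law of $x$. Let $\nu_i$ be the part of $\pi$ that comes from chains of level $i$, with total mass $|\nu_i|$. The marginals satisfy $\alpha_j=\frac1n\sum_{j-n\le i<j}\nu_i\le\pi/n$.

*Step 1: Making $\alpha_j$ locally proportional to $\pi$.* For $\min I<j\le\max I+n+1$, draw independent padded partitions at scales $b\delta_j$ and $\delta_j/2$. Refine each by all those drawn at larger scales, and call the results $\mathcal P_j$ and $\mathcal Q_j$. Thus $\mathcal Q_j$ refines $\mathcal P_j$. It is refined in turn by $\mathcal P_{j+1}$, whose parts have diameter at most $\delta_j/b$.

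On $P\in\mathcal P_j$ put $a_j=\alpha_j(P)/\pi(P)\le1/n$, reading $0/0$ as $0$ here and below. Let $\tilde\alpha_j=a_j\pi$ and
$$E=\sum_j\sum_{U\in\mathcal P_{j+1}}|\alpha_j(U)-\tilde\alpha_j(U)|.$$
We bound $E$ by the usual entropy increment argument. The relative entropy of $\nu_i/|\nu_i|$ with respect to $\pi$, computed on $\mathcal P_j$, increases with $j$ and never exceeds $\ln(1/|\nu_i|)$. Apply Pinsker's inequality to its $n$ relevant increments, and then the Cauchy–Schwarz and Jensen inequalities. This gives
$$E\le\frac1n\sum_i|\nu_i|\sqrt{2n\ln(1/|\nu_i|)}\le\sqrt{2\ln|I|/n}.$$

Obtain $\alpha'_j$ from $\alpha_j$ by deleting two kinds of pairs: those split by $\mathcal P_j$, and those with an end in a part $U\in\mathcal P_{j+1}$ having $\alpha_j(U)>2\tilde\alpha_j(U)$. Summed over $j$, the first kind has expected mass $O(\beta\Lambda^2/b)$, and the second has mass at most $4E$.

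Call a label $x$ *good for $j$* if its part $U\in\mathcal P_{j+1}$ has $\alpha'_j(U)\ge\tilde\alpha_j(U)/4$, and $\mathcal Q_j$ does not split $B(x,\zeta\delta_j)$. The partition drawn at scale $\delta_j/2$ is independent of $a_j$ and splits this ball with probability at most $2\beta\zeta$. The coarser partitions split it with probability $O(\beta\zeta/b)$, and there are fewer than $b$ values of $j$. Hence
$$\mathrm E\sum_j\tilde\alpha_j(\text{not good for }j)=O\big(\sqrt{\ln\Lambda/n}+\beta\Lambda^2/b+\beta\zeta\big)\le\epsilon^2/10.$$
Fix partitions for which the sum is at most $\epsilon^2/10$.

*Step 2: Allocating variance.* Define $\sigma_j\ge0$, constant on the parts of $\mathcal P_j$, by
$$\sigma_j^2=(V/\epsilon)\,a_j\,\mathbf 1\Big[\sum_{i\le j}a_i\le\epsilon\Big].$$
Then $\sigma_j\le1/10$ and $\sum_j\sigma_j^2\le V$. Moreover,
$$\pi\Big(\sum_ia_i\le\epsilon\Big)\le\sum_j\alpha_j\Big(\sum_{i\le j}a_i\le\epsilon\Big)=\int\sum_ja_j\mathbf 1\Big[\sum_{i\le j}a_i\le\epsilon\Big]d\pi\le\epsilon.$$
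All other labels have $\sum_j\sigma_j^2\ge0.9V$. By Markov's inequality, the indices for which a label is not good carry variance more than $V/5$ only on a set of $\pi$-mass at most $\epsilon$. So, outside a set of mass $2\epsilon$,
$$\sum_{j\text{ good}}\sigma_j^2-\sum_{j\text{ not good}}\sigma_j^2\ge V/2.\tag{3}$$

*Step 3: A random distribution.* For each $j$ and $Q\in\mathcal Q_j$, draw $\xi_Q$ independently and uniformly from $[-1,1]$. Let $\xi_j(x)$ be the variable of the part containing $x$. On $U\in\mathcal P_{j+1}$ put
$$\theta_j=\frac{\sigma_j}{2\tilde\alpha_j(U)}\sum_{x\in U,\;y\in L}\alpha_j'(x,y)\big(\xi_j(x)-\xi_j(y)\big).$$
Then $|\theta_j|\le2\sigma_j$. By symmetry, $\theta_j$ has $\pi$-integral zero on each part of $\mathcal P_j$. Define
$$M_j=\prod_{i<j}(1+\theta_i),\qquad M=\prod_i(1+\theta_i),\qquad\mu=M\pi.$$
The function $M_j$ is constant on each $P\in\mathcal P_j$, and $\mu(P)=M_j\pi(P)$. In particular, $\mu\in\Delta$. At each label, $(M_j)$ is a martingale with mean $1$, and $\mathrm E\,M^2\le e^{4V}$.

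For $Q\in\mathcal Q_j$, let $\chi_Q(x)=\min\{1,d(x,L\setminus Q)/(\zeta\delta_j)\}$. Put
$$g_j=\sum_{Q\in\mathcal Q_j}\sigma_j\xi_Q\chi_Q,\qquad Z=\sum_j\mathbf 1[M_j\le e^{16V}]\,g_j.$$

*Step 4: The rounding favors labels with large $Z$.* Fix $x\in U\subseteq Q$, where $U\in\mathcal P_{j+1}$, $Q\in\mathcal Q_j$, and $\pi(x)>0$. The two ends of a sampled pair lie in different parts of $\mathcal Q_j$. So the coefficient of $\xi_Q$ in $\theta_j(x)$ is $\sigma_jp$, where $p=\alpha'_j(U)/(2\tilde\alpha_j(U))$. With $\lambda=\sigma_j\chi_Q(x)/10$, we have
$$\mathrm E\big[(1+\theta_j(x))e^{-g_j(x)/10}\big]\le1+\lambda^2/5-\sigma_jp\lambda/3.$$
This is always at most $e^{\sigma_j^2/500}$. If $x$ is good for $j$, it is at most $e^{-\sigma_j^2/500}$. By independence and (3),
$$\mathrm E\langle\mu,e^{-\sum_jg_j/10}\rangle\le e^{-V/1000}+2\epsilon e^{V/500}=0.3/\gamma.$$

By the maximal inequality, $Z(x)\ne\sum_jg_j(x)$ with probability at most $e^{-16V}$. Also, $Z(x)$ is a sum of martingale differences bounded by $\sigma_j$, so $\|e^{-Z(x)/10}\|_4\le e^V$. By Hölder's inequality, replacing $\sum_jg_j$ by $Z$ adds at most $e^{2V}e^Ve^{-4V}$ to the last bound. For small $\epsilon_0$, Lemma 2.2(a) now gives $\mathrm E\langle F(\mu),e^{-Z/10}\rangle\le1/e$. Jensen's inequality then yields
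$$\mathrm E\langle F(\mu),Z\rangle\ge1.\tag{4}$$

*Step 5: Differentiating.* Fix $Q\in\mathcal Q_j$. Let $\mu_x$ denote $\mu$ conditioned on the part of $\mathcal P_{j+1}$ containing $x$. Then
$$\frac{\partial\mu}{\partial\xi_Q}=\frac{\sigma_jM_j}{2a_j}\sum_{x\in Q,\;y\in L}\alpha'_j(x,y)(\mu_x-\mu_y).$$
Let $D_\mu$ refer to the measure on tests defined by $\varphi^\mu$. Each $\mu_x$ is supported within distance $\delta_j/b$ of $x$. So Lemma 2.2 and (2) give
$$|\langle DF(\mu)(\mu_x-\mu_y),\chi_Q\rangle|\le\zeta^{-1}\big(D_\mu^{\delta_j}(x,y)/\delta_j+2\gamma/b\big).$$
A uniform $\xi\in[-1,1]$ satisfies $\mathrm E[\xi G(\xi)]=\mathrm E[(1-\xi^2)G'(\xi)/2]$ for smooth $G$. Apply this to each term of (4). Since $M_j$ does not depend on $\xi_Q$ and $\sigma_j^2\le Va_j/\epsilon$, we obtain
$$1\le\frac{Ve^{16V}}{\epsilon\zeta}\Big(\sum_{j,x,y}\alpha_j(x,y)\frac{\mathrm E\,D_\mu^{\delta_j}(x,y)}{\delta_j}+\frac{2\gamma}b\Big).$$
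The leading factor is poly, and our choice of $b$ makes the contribution of the last term at most $1/2$. Averaging the measures on tests over $\mu$ gives the required measure. □

## 5. Decomposable Metrics: From Tests to Trees

We first build a tree for a limited range of distances. Fix a set $X\subseteq L$ of diameter at most $R$, and put $u=R/2^{\lceil\Lambda\rceil}$. We use the scales $r=3R,\,3R/8,\,3R/64,\dots$, and stop when $r\le u$. This takes at most $\Lambda$ steps. Set
$$K=\lceil1000\ln\Lambda\rceil,\quad G=10^6C\beta,\quad N=2CGK,\quad\eta=\frac1{\Lambda KG},\quad A=\frac{10^6\Lambda C^2q^{n+1}}\eta.$$
Then $K$, $G$, $N$, and $\log A$ are poly. At scale $r$ we write $s=r/G$.

Fix the measure of Theorem 4.1, taking $I$ to be the set of levels $i$ for which $\delta_i\le\rho/8<\delta_{i-1}$ for some $\rho\in[\eta u/16,3R]$.

**5.1. Distances Within a Cell.** Consider a set $Y$ of labels of diameter at most $r$, where $r>u$. Let $Y^+$ be its $r$-neighborhood. The *tests of $Y$* are those with portal in $Y^+$. We write $D_Y$ for $D$ restricted to these tests.

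A pair $x,y$ is *short* if $d(x,y)\le r/A$. Let $e_r(x,y)$ be the mass of the tests that separate $x$ and $y$ and whose portal $p$ satisfies $r/A<d(p,\{x,y\})\le3r$. Each test is counted at $O(\log A)$ scales, so
$$\sum_re_r(x,y)\le\mathrm{poly}\cdot d(x,y).\tag{5}$$

In the complete graph on $Y^+$, give each short edge the *price* $e_r+d/\Lambda$, and give every other edge the price $(C+1)d$. Let $\ell$ be the resulting shortest-path metric.

**Lemma 5.1.** *Raise the prices of any set of edges to $(C+1)d$. Let $\eta r/16\le\rho\le r/2$, and let $x\in Y$ and $y\in Y^+$ satisfy $d(x,y)\ge\rho$. Suppose that a cheapest path $P$ from $x$ to $y$ has price at most $\rho/200$. Then $D^{2\rho}(x,y)\ge\rho/200$.*

*Proof.* Choose $i$ with $\delta_i\le\rho/8<\delta_{i-1}$, and put $\delta=\delta_{i+n}$. For each $l\ge0$ with $(2l+1)\delta\le\rho$, take the first vertex of $P$ at distance at least $2l\delta$ from $x$. Keep it if this distance is at most $(2l+1)\delta$. The edges of $P$ that are not short have total length at most $\rho/200$, so at least $\rho/(4\delta)$ vertices are kept.

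From these vertices form at least $\rho/(8\delta_i)$ consecutive groups of $m$. The path has length at most $\Lambda\rho$, so at least half of the groups are chains of level $i$. Each such chain has score at least $1$. Average first over $j$, and then over the residue of $l$ modulo $h$. This gives edge-disjoint subpaths within the chain whose ends are separated by total mass at least $\delta_i/2$, counting only tests with portal in $B(x,2\rho)$. We consider only these tests from now on.

For a test, let $J$ be the number of the chosen subpaths whose ends it separates. Over all the chains, $J$ has integral at least $\rho/32$. The subpaths have at most $\rho/\delta$ ends in all, and each subpath has length at least $\delta$.

A *crossing* of a test is an edge of $P$ whose ends it separates. The crossing is *near* if the edge is short and has an end within $r/A$ of the portal. Otherwise it is *far*. The number of far crossings has integral at most $\rho/200$.

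The smallest stretch of $P$ containing all near crossings of a test has its ends within $4r/A$ of each other. Since $P$ is cheapest, this stretch has price at most $4(C+1)r/A$. Its length is therefore at most $\lambda=4\Lambda(C+1)r/A$. By the choice of $A$, we have $4C\lambda\le\delta/200$. In particular, the stretch shares edges with at most two of the subpaths. There are now three cases.

—If the test has a far crossing, then $J$ is at most three times the number of its far crossings. Such tests contribute at most $3\rho/200$ to the integral of $J$.

—If all crossings are near and the stretch contains an end of a subpath, then $J\le2$. Such tests have mass at most $2C\lambda\rho/\delta$, so they contribute at most $\rho/200$.

—Any other test with $J>0$ has all its crossings inside one subpath. It has $J=1$, and it separates $x$ from $y$.

Tests of the last kind have mass at least $\rho/32-4\rho/200\ge\rho/200$. □

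Fix a *center* $c\in Y$. Call $z\in Y^+$ *anchored* if the tests of $Y$ that separate $z$ from $c$ and have portal in $B(z,4s)$ have mass at least $s/400$. Raise to $(C+1)d$ the price of every edge that has an anchored end or an end outside $Y$. Let $\ell'$ be the resulting shortest-path metric.

**Lemma 5.2.** (a) *If $x\in Y$ and $y\in Y^+$, then*
$$\min\{d(x,y),r\}\le400\big(D_Y(x,y)+\ell(x,y)\big)+\eta r/8.$$

(b) *If $x,y\in Y$ and $\ell'(x,y)\le s/200$, then $d(x,y)\le2s$.*

*Proof.* For (a), put $\rho=\min\{d(x,y),r\}/2$. The claim is immediate if $\rho<\eta r/16$, and otherwise follows from Lemma 5.1.

For (b), suppose that $d(x,y)>2s$, and take a cheapest path. Call a vertex *plain* if it lies in $Y$ and is not anchored. The edges other than short edges between plain vertices have total length at most $s/200$. Hence the path contains plain vertices $z,z'$ with $s\le d(z,z')\le2s$.

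By Lemma 5.1, tests of mass at least $s/200$ separate $z$ from $z'$ and have portals within $4s$ of both. Each of these tests separates $c$ from $z$ or from $z'$. So one of the two vertices is anchored, a contradiction. □

**5.2. The Construction.** We build a tree whose vertices carry labels, and in which the length of an edge is the distance between the labels of its ends. Such a tree dominates $d$.

Initially there is one *original node* for each label within distance $R$ of $X$. At scale $r$, the nodes are partitioned into *cells* of diameter at most $r$. Each cell has a *top*, and is of one of two kinds.

—The top of a *linked* cell is one of its nodes. It is joined by a *link*, an edge of length zero, to a node of another cell, called the *parent*.

—The top of a *free* cell is a *hub*. This is an additional vertex that belongs to no cell and carries a label from the cell. Every hub except the first is joined to an older top by an edge called a *jump*.

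We start with a single free cell. After the last step, we join each node to the top of its cell.

The *route* of a node $a$ in a cell $Y$ begins with the *visit* $(a,Y)$, which leads to the top of $Y$. It then follows the link, or a sequence of jumps, to the next node, and continues in the same way until it reaches the first hub.

Each visit has a *weight* $\omega$. If $Y$ is free, then $\omega=Br$, where $B\le\mathrm{poly}$ is fixed below. If $Y$ is linked, has top $z$, and arose by splitting $Y^-$, then
$$\omega=400\big(D_{Y^-}(a,z)+\ell(a,z)\big)+\eta r,$$
where $\ell$ is the metric of $Y^-$. By Lemma 5.2(a), the weight of a visit is at least the distance from $a$ to the top.

A step begins by *marking* each linked cell independently with probability $\min\{1,\omega/(Br)\}$, where $\omega$ is the weight of the visit that follows its link. The *station* of a free or marked cell is its own top. The station of any other cell is the station of its parent.

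We then split each cell $Y$ independently, as follows. Its center $c$ is the label of its top.

(i) Draw two independent Poisson processes on the tests of $Y$, each with intensity $K/s$ times our measure. Call their points *linking tests* and *checking tests*. The *signature* of a label, or of a node that already exists, records its side of every drawn test. Its *code* is the part of the signature that concerns linking tests.

(ii) A drawn test with portal $p$ is *usable* if the original node $p$ lies in $Y$ and the codes of $p$ and $c$ differ in at most $N$ bits. For each usable test, join the signature of $p$ to the vector obtained by flipping the bit of that test. There is at most one edge in each direction, so these edges form a forest. For each usable linking test, also create a node $p^*$ with label $p$ and the flipped signature, and link it to $p$.

(iii) Put two nodes in the same *group* if their signatures are connected by checking edges of the forest. The nodes of a group have a common code. The *candidates* of the group are $c$ and the portals of the linking tests on which this code differs from that of $c$. Draw one offset $\kappa$ uniformly from $[0,8Cs)$. Divide each group into *parts* according to the values $\lfloor(\ell(\cdot,p)+\kappa)/(8Cs)\rfloor$ for all of its candidates $p$.

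(iv) A candidate is *close* to a part if its value in (iii) is at most $1$ and its code differs from the part's code in at most $9CK$ bits. If the part has a close candidate, choose one, and let $S_0$ consist of the labels of $Y$ within $14000Cs$ of it. Otherwise let $S_0$ be empty. Draw $K+1$ independent padded partitions at scale $r/8$. For $1\le i\le K$, let $S_i$ consist of the labels $z\in Y$ for which the $i$th partition does not split $B(z,3s)$.

(v) For $i=0,\dots,K$, draw a radius uniformly from $[0,s/200]$, and remove from the part all remaining nodes within that $\ell'$-distance of $S_i$. The nodes removed in round $0$ form one new cell. Those removed in round $i\ge1$ are divided into new cells by the $i$th partition. Any nodes left over are divided by the last partition.

(vi) Each new link flips its own bit of the code, so the new links form a forest on the new cells. If $Y$ is linked, the new cell containing its top keeps that top and its link, and its component is oriented toward that cell. In every other component, make one cell free, orient the component toward it, and join its hub to the station of $Y$.

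By Lemma 5.2(b), all new cells have diameter at most $r/8$.

Call a visit $(a,Y)$ *kept* if $Y$ is linked and $a$ ends in the same component as the top of $Y$. Otherwise call it *broken*. In either case, it is replaced by a sequence of new visits inside $Y$. These lead to the old top if the visit is kept, and to a new hub if it is broken. Thus every route still reaches the first hub, and the final graph is a tree $T$.

**5.3. The Lengths of Routes.** New links introduce detours, which could compound over the $\Lambda$ steps. We show that the shortcuts provided by the jumps pay for them. Let $\omega'$ be the total weight of the visits that replace a given visit.

**Lemma 5.3.** *There is an $H\le\mathrm{poly}$, with $H\ge1$ and independent of $B$, such that $\omega'\le Hr+Br/8$ for every visit. Moreover, every visit to a linked cell satisfies $\omega\le Hr$ and*
$$\mathrm E\big[(\omega'-\omega)\mathbf 1_{\rm kept}\big]\le Hr\Pr[\text{broken}]+\omega/\Lambda.$$

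*Proof.* A path of new links flips distinct bits, and the codes at its two ends are within $N+1$ bits of the code of $c$. So a visit is replaced by at most $2N+3$ visits, of which only the last can be free. A linked visit has weight $O(Cr)$. This proves the first two bounds.

Now condition on the linking tests. If the visit $(a,Y)$ can be kept, they determine the sequence of labels $v_0=a,v_1,\dots,v_h=c$ through which the new route would pass. Here $v_1,\dots,v_{h-1}$ are portals of distinct linking tests that separate $a$ from $c$. Let $\lambda$ be the mass of the tests of $Y$ that change sides at least twice along this sequence. Then
$$\sum_iD_Y(v_i,v_{i+1})\le D_Y(a,c)+h\lambda.$$

If the visit is kept, the signatures along the new route lie in order on a simple path of the forest in (ii). No checking test can then change sides twice. Hence $\Pr[\text{kept}]\le e^{-K\lambda/s}$, which implies $\lambda\Pr[\text{kept}]\le(s/K)\Pr[\text{broken}]$.

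Next, $v_{i+1}$ is a candidate of the group that the route enters at $v_i$. So the offset in (iii) alone breaks the visit with probability at least $\min\{1,\ell(v_i,v_{i+1})/(8Cs)\}$. This gives $\ell(v_i,v_{i+1})\le2Cr\Pr[\text{broken}]$.

Finally, remove the conditioning. We have $\mathrm E[(h-1)\mathbf 1_{\rm kept}]\le KD_Y(a,c)/s$. So the terms $\eta r/8$ of the additional visits contribute at most $D_Y(a,c)/\Lambda$. Since $\omega\ge400D_Y(a,c)+\eta r$, these estimates prove the claim. □

Fix $B=100H$. A *segment* is an initial portion of a route that ends at a top. Its *potential* $\Phi$ is the total length of its jumps plus twice the total weight of its visits.

During a step, a segment that ends at the top of a linked cell is first extended to the station of that cell. A segment that ends at a hub is not extended. The segment is then replaced by the new route between the same two ends. Let $\Phi'$ be the new potential.

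**Lemma 5.4.** $\mathrm E\,\Phi'\le(1+1/\Lambda)(\Phi+3Br)$.

*Proof.* Number the visits of the route in order. They lie in distinct cells. Divide them into *blocks* by cutting after every marked or free cell. A free visit forms a block by itself, since a linked cell just before it is certainly marked.

Let $g_i$ be the total weight of the visits after $i$ in its block. Suppose that a block has reached the point just before a linked visit of weight $\omega$. It stops there with probability $p=\omega/(Br)\le1/2$, and otherwise it gains weight $\omega$. The expected gain lies between $Brp/2$ and $Brp$. Summing along the route, we get for every linked visit $i$
$$\tfrac12Br(1-\chi_i)\le\mathrm E\,g_i\le Br,\tag{6}$$
where $\chi_i$ is the probability that the block of $i$ ends just before a free visit. In particular, the extension adds at most $2Br$ to the expected potential.

Within a block, the new route replaces each visit up to and including the first broken one, say $i$. It then jumps to the top at the end of the block. The jump has length at most $r+g_i$, and it removes $2g_i$ from the potential. The landing may create one further visit, of weight $\eta r/8$. The change attributable to $i$ is therefore at most
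$$2(\omega_i'+\eta r/8-\omega_i)+r-g_i\le Br/3-2\omega_i-g_i.$$
For a free visit this is at most $-Br$.

For a linked visit $i$, let $\mathcal E_i$ be the event that $i$ belongs to the extended segment and no earlier visit of its block is broken. This event depends only on earlier cells. The weight $g_i$ depends only on the marks from cell $i$ onward. Both are independent of the splitting of cell $i$. By Lemma 5.3 and (6), the expected change attributable to $i$ is at most
$$\Pr[\mathcal E_i]\Big(\tfrac12Br\,\chi_i\Pr[i\text{ broken}]+2\omega_i/\Lambda\Big).$$

The sum of $\Pr[\mathcal E_i]\chi_i\Pr[i\text{ broken}]$ is the expected number of blocks of the extended segment that contain a broken linked visit and end just before a free visit. This is at most one more than the number of free visits in the segment. The free visits therefore pay for all of these terms except $Br/2$. The terms $2\omega_i/\Lambda$ sum to at most $1/\Lambda$ times the expected extended potential. □

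We iterate Lemma 5.4 over at most $\Lambda$ steps. A segment of potential $\Phi$ at scale $r$ becomes a path in $T$ of expected length $O(\Phi+Br)$. Two segments with a common end keep a common end throughout.

**Lemma 5.5.** *Let $v,v'$ be nodes of a cell $Y$ at scale $r$, and condition on the current state.*

(a) *Even given the splitting of $Y$, we have $\mathrm E\,d_T(v,v')\le\mathrm{poly}\cdot r$.*

(b) *This step separates $v$ from $v'$ with probability at most $\mathrm{poly}\cdot d(v,v')/r$.*

(c) $\mathrm E\,d_T(v,v')\le\mathrm{poly}\cdot\Lambda\,d(v,v')+2u$.

*Proof.* Both new routes pass through the station of $Y$, and their visits inside $Y$ have weight $O(Br)$. After those visits, each route either jumps to the station or follows the new route of the old top. By (6) and Lemma 5.4, either continuation has expected potential $O(Br)$, whatever the splitting of $Y$. This proves (a).

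A drawn test separates the two nodes with probability at most $2KC\,d(v,v')/s$. The expected number of candidates is at most $N$, and $\ell,\ell'\le(C+1)d$. Summing over the thresholds and padded partitions gives (b). Part (c) follows by summing the product of the bounds in (a) and (b) over the remaining scales. □

**5.4. The Distortion.** We use the following property of a Poisson process, known as Mecke's formula. To find the expected number of drawn tests with some property, we may insert one test into the process and integrate the probability of the property against the intensity.

**Lemma 5.6.** *The original nodes $x,y\in X$ satisfy $\mathrm E\,d_T(x,y)\le\mathrm{poly}\cdot(d(x,y)+u)$.*

*Proof.* Write $d=d(x,y)$. If the nodes are never separated, their distance in $T$ is at most $2u$. By Lemma 5.5, separation at scale $r$ contributes at most $\mathrm{poly}\cdot\min\{r,d\}$. The scales $r<Ad$ therefore contribute $\mathrm{poly}\cdot d$ in all.

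Fix a scale $r\ge Ad$, so that the pair is short. We show that separation at this scale contributes at most
$$\mathrm{poly}\cdot\big(e_r(x,y)+(d+u)/\Lambda\big).\tag{7}$$
The lemma then follows from (5). Let $Y$ be the cell containing both nodes.

*Tests with distant portals.* A drawn test with portal farther than $r/A$ from the pair separates it with probability at most $2Ke_r(x,y)/s$. Lemma 5.5(a) bounds the cost of this event.

*Tests with nearby portals.* The other separating tests have total intensity at most $2KCd/s$. Insert one of them, with portal $p$. The label $p$ has an original node. Call the test *clean* if it is usable and no other drawn test separates two of $x,y,p$.

By Lemma 5.5(b), the nodes $p$ and $x$ were separated at an earlier scale with probability at most $\mathrm{poly}/A$. Another test interferes with probability at most $\mathrm{poly}/A$. The limit $N$ is exceeded with probability at most $1/\Lambda$, by a Poisson tail bound. Hence the tests that are not clean contribute $\mathrm{poly}\cdot d/\Lambda$.

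A clean checking test leaves $x$ and $y$ in the same group. After a clean linking test, $x$ has the signature of one end of the new link, and $y$ has the signature of the other end. Each of $x,y$ is within $2r/A$ of its end, and its group has at most $N+2$ candidates. So operations (iii)–(v) separate it from that end with probability at most $\mathrm{poly}/A$. By Lemma 5.5(a) and (c), the conditional expectation of $d_T(x,y)$ is at most $\mathrm{poly}\cdot\Lambda r/A+4u$. Multiplying by the intensity gives a contribution within (7).

*Separation within a group.* By Lemma 5.5(a), it remains to show that operations (iii)–(v) separate the pair with probability at most $\mathrm{poly}\cdot(e_r(x,y)+d/\Lambda)/r$. For (iii), this follows from $\ell(x,y)\le e_r(x,y)+d/\Lambda$. The same argument handles the radii in (v) when neither node is anchored.

Suppose instead that $x$, say, is anchored. With probability at least $1-e^{-K/400}$, it has a candidate within distance $4s$. By Mecke's formula and Poisson tail bounds, the following also hold, except with probability $\mathrm{poly}/\Lambda$:

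—every candidate $p$ with $D_Y(x,p)\le4Cs$ differs from $x$ in at most $9CK$ code bits;

—every candidate $p$ with $D_Y(x,p)>18Cs$ differs from $x$ in more than $9CK$ code bits.

In this case the part of $x$ has a close candidate. Every close candidate $p$ satisfies $D_Y(x,p)\le18Cs$ and $\ell(x,p)\le16Cs$. By Lemma 5.2(a), both $x$ and $y$ then lie in $S_0$, so (v) does not separate them. In the exceptional case, the radii separate them with conditional probability at most $\mathrm{poly}\cdot d/r$.

If both nodes are removed in the same round $i\ge1$, then by Lemma 5.2(b) they lie in a ball that the $i$th partition does not split. Finally, $x$ is left over with probability at most $2^{-K}$. The last partition then separates the pair with probability at most $8\beta d/r$. This proves (7). □

To cover all distances, we use the random partition of Calinescu et al. [2004], as analyzed by Mendel and Naor [2007]. For every $R$, its parts have diameter at most $R$, and it separates a pair with $d(x,y)\le R/8$ with probability at most
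$$\frac{16\,d(x,y)}R\,\ln\frac{|B(x,R)|}{|B(x,R/8)|}.\tag{8}$$

**Theorem 5.7.** *There is an absolute constant $c$ such that every $\beta$-decomposable metric on $k\ge16$ labels satisfies $\tau\le(\beta\gamma\log_2\log_2k)^c$.*

*Proof.* Put $W=\lceil\Lambda\rceil$. Draw $j$ uniformly from $\{0,\dots,W-1\}$, and let $R_i=2^{j+iW}$. Starting from a scale above the diameter of $L$, apply independent partitions satisfying (8) at the scales $R_i$, each refining the result of the previous ones. Continue until only singletons remain.

Choose a representative in every cluster. For a cluster $X$ of scale $R_i$, build the tree of Lemma 5.6 with $R=R_i$ and $u=R_{i-1}$. Attach the tree of each child cluster by identifying the two original nodes of the child's representative.

By a geometric sum, the expected distance from a label to the representative of its cluster of scale $R_i$ is at most $\mathrm{poly}\cdot R_i$. Hence
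$$\mathrm E\,d_T(x,y)\le\mathrm{poly}\cdot\Big(d(x,y)+\mathrm E\sum_iR_i\,\mathbf 1[\text{the partition drawn at scale }R_i\text{ separates }x,y]\Big).$$
The scales below $8d(x,y)$ contribute $O(d(x,y))$ to the sum. Each larger power of two is used with probability at most $1/W$. The logarithms in (8) telescope, so these scales contribute $O(d(x,y)\ln k/W)=O(d(x,y))$. □

Combining our two theorems with the result of Manokaran et al. [2008] gives the following.

**Corollary 5.8.** *Assume the Unique Games Conjecture. For every fixed $\beta$-decomposable metric on $k\ge16$ labels, it is NP-hard to approximate metric labeling within any factor $\alpha$ with*
$$1\le\alpha<\frac{\tau^{1/c}}{\beta\log_2\log_2k}.$$
*For a sufficiently large fixed square grid of $k$ labels, it is NP-hard to approximate within $c'\log k$, where $c'>0$ is an absolute constant.*

## References

Aliaga, R. J., and Medina, R. 2026. Nagata dimension, separation modulus and stochastic embeddings into trees. arXiv:2611.15672.

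Ambrosio, L., Fusco, N., and Pallara, D. 2000. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press.

Archer, A., Fakcharoenphol, J., Harrelson, C., Krauthgamer, R., Talwar, K., and Tardos, É. 2004. Approximate classification via earthmover metrics. In *Proc. SODA*.

Calinescu, G., Karloff, H., and Rabani, Y. 2004. Approximation algorithms for the 0-extension problem. *SIAM J. Comput. 34*.

Charikar, M. 2002. Similarity estimation techniques from rounding algorithms. In *Proc. STOC*.

Cheeger, J., and Kleiner, B. 2010. Differentiating maps into $L^1$, and the geometry of BV functions. *Ann. of Math. 171*.

Chekuri, C., Khanna, S., Naor, J., and Zosin, L. 2004. A linear programming formulation and approximation algorithms for the metric labeling problem. *SIAM J. Discrete Math. 18*.

Chuzhoy, J., and Naor, J. 2007. The hardness of metric labeling. *SIAM J. Comput. 36*.

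Fakcharoenphol, J., Rao, S., and Talwar, K. 2004. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci. 69*.

Gartland, C. 2024. Hyperbolic metric spaces and stochastic embeddings. arXiv:2406.10986.

Gartland, C., and Ostrovskii, M. 2026. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852.

Gupta, A., Krauthgamer, R., and Lee, J. R. 2003. Bounded geometries, fractals, and low-distortion embeddings. In *Proc. FOCS*.

Gupta, A., and Tardos, É. 2000. A constant factor approximation algorithm for a class of classification problems. In *Proc. STOC*.

Karloff, H., Khot, S., Mehta, A., and Rabani, Y. 2009. On earthmover distance, metric labeling, and 0-extension. *SIAM J. Comput. 39*.

Klein, P., Plotkin, S., and Rao, S. 1993. Excluded minors, network decomposition, and multicommodity flow. In *Proc. STOC*.

Kleinberg, J., and Tardos, É. 2002. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *J. ACM 49*.

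Li, C. T., and Anantharam, V. 2019. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388.

Manokaran, R., Naor, J., Raghavendra, P., and Schwartz, R. 2008. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. In *Proc. STOC*.

Medina, R., and Tresch, G. 2025. Transportation cost spaces and stochastic trees. arXiv:2501.08656.

Mendel, M., and Naor, A. 2007. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc. 9*.

Munagala, K., Sankar, G. S., and Taylor, E. 2023. Probabilistic metric embedding via metric labeling. In *Proc. APPROX/RANDOM*.

Naor, A., and Schechtman, G. 2007. Planar earthmover is not in $L_1$. *SIAM J. Comput. 37*.
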